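# A SHORT PROOF OF THE CONSISTENCY OF SEQUENTIAL RANDOM DISTORTION TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential random distortion testing (SeqRDT) decides whether the empirical mean of a random signal with unknown distribution, observed in Gaussian noise, lies within a tolerance $\tau$ of a nominal value $\xi_0$. Khanduri, Pastor, Sharma and Varshney [1, Theorem 4.2] showed that the test stops almost surely and that its error probabilities vanish as its buffer grows. We derive this theorem from two applications of the triangle inequality, one to the thresholds and one to the test statistic. The proof needs no analysis of the Marcum function, no conditioning, and no independence between signal and noise. It requires only a margin condition on the signal, which is also necessary when signal and noise are independent.

***Index Terms***— Sequential tests, random distortion testing, consistency, folded normal quantiles

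## 1. INTRODUCTION

A sequential test lets the data determine how many observations are taken. Two questions then arise: does the test stop, and is its decision right? Wald's theory [3] answers both when the distribution of the observations is known under each hypothesis. Such knowledge is rarely available for a signal affected by distortion and interference.

Random distortion testing, due to Pastor and Nguyen [4], dispenses with a signal distribution and asks only whether the signal is close to a nominal value. Khanduri et al. [1] introduced a sequential version, SeqRDT, which stores $M$ samples and then compares the empirical mean with two thresholds until one is crossed. Their main theorem answers both questions for non-stationary signals. It is stated in [1] after an asymptotic study of fixed-sample tests, with the proofs deferred to the journal version [2]. A truncated variant is studied in [5].

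This paper proves the theorem directly. After $N$ samples, both thresholds are within $O(1/\sqrt N)$ of $\tau$, and the noise moves the statistic by an amount of the same order. Hence the test stops and decides correctly once the signal clears the tolerance by much more than $1/\sqrt N$. Section 4 contains the whole proof and uses no cited result. Section 5 shows that the hypothesis cannot be weakened and compares the argument with earlier work.

## 2. NOTATIONS

The empirical mean of a real process $U=(U_n)_{n\ge1}$ is $\langle U\rangle_N=\frac1N\sum_{n=1}^N U_n$. Throughout, $Z\sim\mathcal N(0,1)$ and $\varphi$ is its density.

For $\rho\ge0$, the map $x\mapsto\mathbb P[|\rho+Z|>x]$ decreases continuously and strictly from $1$ to $0$ on $[0,\infty)$. For $\gamma\in(0,1)$ there is therefore a unique $\lambda_\gamma(\rho)>0$ such that

$$\mathbb P\big[\,|\rho+Z|>\lambda_\gamma(\rho)\,\big]=\gamma, \tag{1}$$

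and $\lambda_\gamma(\rho)$ is strictly decreasing in $\gamma$. This is the threshold function of [1], where $\mathbb P[|\rho+Z|>x]$ is written as the Marcum function $Q_{1/2}(\rho,x)$.

## 3. MATHEMATICAL FORMULATION AND ANALYSIS

We observe $Y=\Xi+X$, where the signal $\Xi$ is an arbitrary real process and $X_1,X_2,\dots$ are iid $\mathcal N(0,1)$. Fix $\xi_0\in\mathbb R$ and $\tau\ge0$, and put

$$R_N=|\langle\Xi\rangle_N-\xi_0|,\qquad S_N=|\langle Y\rangle_N-\xi_0|,\qquad Z_N=\sqrt N\,\langle X\rangle_N .$$

Each $Z_N$ is $\mathcal N(0,1)$. The hypotheses are that, almost surely and for all $N$ from some $N_0$ on,

$$\mathcal H_0:\ R_N\le\tau,\qquad\qquad \mathcal H_1:\ R_N>\tau. \tag{2}$$

Define the *margin* of the signal by

$$g_N=\tau-R_N\ \text{ under }\mathcal H_0,\qquad g_N=R_N-\tau\ \text{ under }\mathcal H_1 .$$

**Condition 3.1** *Under each hypothesis, $\sqrt N g_N\to+\infty$ in probability. That is, $\mathbb P[\sqrt N g_N\le K]\to0$ for every $K>0$.*

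**Remark 1** Condition 3.1 replaces Assumption 3.1 of [1], whose role is to keep the empirical mean of the signal asymptotically away from the boundary between the hypotheses. It follows from either form of that requirement:

- (a) $\langle\Xi\rangle_N$ converges almost surely to a possibly random limit $\Xi_\infty$, and $|\Xi_\infty-\xi_0|\ne\tau$ almost surely.
- (b) Almost surely, $\limsup R_N\le\tau^-<\tau$ under $\mathcal H_0$ and $\liminf R_N\ge\tau^+>\tau$ under $\mathcal H_1$.

Indeed, given (2), each form yields $\liminf g_N>0$ almost surely. Thus $\sqrt N g_N\to\infty$ almost surely, and hence in probability.

The displayed hypotheses and the statement of Assumption 3.1 are missing from the copy of [1] available to us. We have reconstructed (2), (a) and (b) from the surrounding text and from our recollection of [2]. No generality is lost through this reconstruction: by Proposition 5.1, *every* assumption that yields the theorem for a signal in independent noise implies Condition 3.1.

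## 4. SEQUENTIAL TEST

Fix $\alpha,\beta\in(0,1/2)$ and a buffer size $M\ge0$. The thresholds of SeqRDT are

$$\lambda_L(N)=\frac{\lambda_{1-\beta}(\tau\sqrt N)}{\sqrt N},\qquad \lambda_H(N)=\frac{\lambda_{\alpha}(\tau\sqrt N)}{\sqrt N}.$$

The decision at time $N$ is $D_M(N)=\infty$ (continue) for $N\le M$, and for $N>M$ it is

$$D_M(N)=\begin{cases}0&\text{if }S_N<\lambda_L(N),\\ 1&\text{if }S_N>\lambda_H(N),\\ \infty&\text{otherwise.}\end{cases}$$

The convention adopted when $S_N$ equals a threshold plays no role below. The test stops at $T=\min\{N:D_M(N)\ne\infty\}$, with $\min\emptyset=\infty$. Its error probabilities are

$$P_{FA}(D_M)=\mathbb P[T<\infty,\ D_M(T)=1]\quad\text{under }\mathcal H_0,$$

$$P_{MD}(D_M)=\mathbb P[T<\infty,\ D_M(T)=0]\quad\text{under }\mathcal H_1.$$

Choose $c>0$ such that $\mathbb P[|Z|\ge c]<\min(\alpha,\beta)$. We first locate the thresholds.

**Proposition 4.1** *For every $N\ge1$,*

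$$\tau-\frac c{\sqrt N}<\lambda_L(N)<\lambda_H(N)<\tau+\frac c{\sqrt N}. \tag{3}$$

*Proof.* Let $\rho=\tau\sqrt N$ and $\gamma\in\{\alpha,1-\beta\}$. By (1), the event $\{|\rho+Z|>\lambda_\gamma(\rho)\}$ and its complement both have probability at least $\min(\alpha,\beta)$. So both meet $\{|Z|<c\}$, where the triangle inequality gives $\rho-c<|\rho+Z|<\rho+c$. Hence $\rho-c<\lambda_\gamma(\rho)<\rho+c$, and we divide by $\sqrt N$. The middle inequality holds because $\alpha<1-\beta$. ∎

We can now prove the main theorem of [1].

**Theorem 4.2** *If Condition 3.1 holds, then:*

*(i) $\mathbb P[T=\infty]=0$ under $\mathcal H_0$ and under $\mathcal H_1$, for every $M$;*

*(ii) $\lim_{M\to\infty}P_{FA}(D_M)=\lim_{M\to\infty}P_{MD}(D_M)=0$.*

*Proof.* Work under either hypothesis and let $B_N=\{\sqrt N g_N<c+|Z_N|\}$. For every $K>0$,

$$\mathbb P[B_N]\le\mathbb P[\sqrt N g_N\le c+K]+\mathbb P[|Z|>K].$$

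Letting $N\to\infty$ and then $K\to\infty$ gives $\mathbb P[B_N]\to0$.

Outside $B_N$, the triangle inequality gives $|S_N-R_N|\le|Z_N|/\sqrt N\le g_N-c/\sqrt N$. By (3), it follows that

$$S_N\le\tau-\frac c{\sqrt N}<\lambda_L(N)\ \text{ under }\mathcal H_0,\qquad S_N\ge\tau+\frac c{\sqrt N}>\lambda_H(N)\ \text{ under }\mathcal H_1 .$$

Thus, for $N>M$, the decision $D_M(N)$ names the true hypothesis outside $B_N$.

For (i), this gives $\mathbb P[T=\infty]\le\mathbb P[T>N]\le\mathbb P[B_N]$ for all $N>M$, and we let $N\to\infty$. For (ii), outside $B_{M+1}$ the test stops at time $M+1$ with the correct decision, so its error probability is at most $\mathbb P[B_{M+1}]\to0$. ∎

**Remark 2** The proof is quantitative. If $g_N\ge\delta>0$ almost surely for all $N>M$, then $\mathbb P[B_N]\le\mathbb P[|Z|>\delta\sqrt N-c]$ for those $N$. Hence $T$ has an exponentially decaying tail. If also $M+1\ge4c^2/\delta^2$, both error probabilities are below $\min(\alpha,\beta)$.

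## 5. DISCUSSION

Nothing in this section is used in the proof of Theorem 4.2.

### 5.1. Necessity of the margin condition

The following converse shows that the short proof does not rely on a stronger hypothesis.

**Proposition 5.1** *Suppose that the processes $\Xi$ and $X$ are independent. Then statement (ii) of Theorem 4.2 implies Condition 3.1.*

*Proof.* Fix $K>0$ and $N\ge1$. Put $\rho=\tau\sqrt N$, $\ell=\lambda_{1-\beta}(\rho)$, $h=\lambda_\alpha(\rho)$ and $A_N=\sqrt N(\langle\Xi\rangle_N-\xi_0)$. Then $\sqrt N S_N=|A_N+Z_N|$, and $Z_N$ is independent of $A_N$.

Fix a value $a$ of $A_N$ for which $\sqrt N g_N\le K$. Consider the values $z$ of $Z_N$ for which the test with buffer $N-1$ decides wrongly at time $N$.

- Under $\mathcal H_0$, we have $|a|\ge\rho-K>h-c-K$ by (3). So the error set $\{z:|a+z|>h\}$ contains a half-line at distance at most $K+c$ from the origin.
- Under $\mathcal H_1$, we have $|a|\le\rho+K<\ell+c+K$ by (3). So the error set $\{z:|a+z|<\ell\}$ is an interval at distance at most $K+c$ from the origin. Since $\varphi\le1$, its length satisfies $2\ell\ge\mathbb P[|\rho+Z|\le\ell]=\beta$.

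In both cases the error set contains an interval of length $\beta$ inside $[-(K+c+1),\,K+c+1]$. Integrating over $a$ shows that the error probability of $D_{N-1}$ is at least

$$\beta\,\varphi(K+c+1)\;\mathbb P[\sqrt N g_N\le K].$$

The first two factors do not depend on $N$, so (ii) forces $\mathbb P[\sqrt N g_N\le K]\to0$. ∎

### 5.2. Detection with signal distortions

The proof of Theorem 4.2 uses (2) only to choose the sign in the definition of $g_N$. It therefore also covers the model simulated in [1], where $\Xi_n=\xi_i+\Delta_n$ under $\mathcal H_i$, the $\Delta_n$ are iid centered Gaussian variables, and $|\xi_1-\xi_0|>\tau>0$. Here the inequalities (2) fail with positive probability at every $N$. However, $\langle\Delta\rangle_N\to0$ in probability, so $g_N$ tends in probability to a positive constant and Condition 3.1 holds.

The condition also admits signals that approach the boundary, such as those with $g_N=N^{-1/4}$ for large $N$. Both (a) and (b) exclude these.

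### 5.3. Comparison

The closest earlier work is [1, 2]. The development in [1] first establishes the limiting behavior of fixed-sample tests (its Proposition 3.2), then orders the thresholds (its Proposition 4.1), and then states the theorem.

The only earlier proof we know is in [2], whose full text we could not consult, so we describe it from memory. It uses independence to write the fixed-sample rejection probabilities as expectations of Marcum functions. It then uses monotonicity and limit properties of these functions and passes to the limit under the expectation. Finally, it bounds the sequential probabilities by fixed-sample ones.

That last reduction, which is the closing paragraph of our proof of Theorem 4.2, should be credited to [2]. Explicit error bounds and a rule for choosing the buffer, of the kind in Remark 2, also appear there.

The simplification lies in everything before that reduction. We never compute a rejection probability, so the conditioning, the Marcum function lemmas and the exchange of limit and expectation are all replaced by (3) and the single event $B_N$. The same event handles both hypotheses and both conclusions.

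The ingredients of (3) are elementary, and we do not claim them as new. The thresholds are expressed through the Gaussian distribution function in [6]. The same folded normal quantiles serve as critical values for bias-aware confidence intervals [7, 8], where it is well known that they stay within a bounded distance of $\rho$.

## 6. CONCLUSION AND FUTURE WORK

Almost sure termination and vanishing error probabilities of SeqRDT both follow from comparing the margin of the signal with the noise scale $1/\sqrt N$. The comparison allows arbitrary dependence between signal and noise. For independent noise, it characterizes exactly the signals for which the error probabilities vanish. Because the argument examines one time instant at a time, its bounds are crude for small buffers. Sharp bounds in that regime, including $M=0$, would need to take the whole trajectory into account.
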